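# Lipschitz Externalities in Chore Division: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a chore is divided under externalities, an agent's disutility depends on who receives each part of it. For normalized Lipschitz disutility functions, Sanpui showed how to compute an approximately proportional and approximately swap envy-free allocation whose total disutility exceeds that of the best exactly fair allocation by at most a small error. The running time is polynomial in the number of agents, the Lipschitz constant, and the inverse error. The known proof constructs a piecewise constant instance, solves it by polynomial-time linear programming, and transfers fairness between the two instances in both directions. We give a short proof that needs none of these steps and invokes no outside theorem. Cut the chore into equal cells, and move one cell at a time while this noticeably lowers a quadratic potential. One inequality at the stopping point gives both fairness and efficiency. The price is a finer grid. We neither use nor simplify Sanpui's exact result for piecewise constant disutilities.

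**Keywords:** Chore Division · Externalities · Local Search

## 1 Introduction

Cake cutting asks how to share a divisible resource among agents who disagree about the worth of its parts [12]. Chore division asks the same question about a resource that nobody wants. The two standard requirements are *proportionality*, which compares an agent's burden with a fixed share, and *envy-freeness*, which compares it with the burdens of the others.

An agent may also care who does the work that she is spared. A night shift given to a careless colleague, for instance, can still cost her something. Such effects are called *externalities*. Velez [14] adapted envy-freeness to them through *swap envy-freeness*. Brânzei et al. [6] brought externalities into cake cutting and introduced the stronger notion of *swap stability*.

Sanpui [13] carried this model over to chores and asked for the most efficient fair allocation. That paper culminates in an approximation theorem for Lipschitz disutilities, stated in three versions [13, Theorems 8–10]. Our purpose is to give this theorem a simpler proof.

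### 1.1 Previous Work: Optimal Allocations by Linear Programming

The only proof that we know follows the method of Cohler et al. [7] for optimal envy-free cake cutting. It has three stages.

1. Each disutility function is replaced by a step function, obtained by minimizing it on short intervals and rounding down.
2. The new instance is solved as a linear program. This rests on the theorem that linear programs can be solved in polynomial time [11].
3. A transfer lemma carries the true optimum into the new instance and the computed solution back. There is one such lemma for each version of the theorem [13, Lemmas 3–5].

The last stage is delicate. An arbitrarily small perturbation can change the fair optimum by a constant, so the program's envy constraints have to be loosened. Lemma 5 of [13] omits this loosening and fails as stated (Example 1 below), although Theorem 10 of [13] remains true.

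### 1.2 Related Works

Our ingredients are classical. Replacing constraints by a quadratic penalty goes back to Courant [9], and squared distance from a target set is the potential in Blackwell's approachability theorem [4]. Certifying a point through the linearized objective is the idea of Frank and Wolfe [10]. Bonnans et al. [5] apply it to smooth functions of many small discrete choices, which is the closest optimization setting to ours. In fair division, Benadè et al. [3] assign items greedily according to a potential built from envies. We take the uniform grid from [7,13]. What we contribute is the resulting proof of the approximation theorem.

Externalities have also been studied for indivisible items [2,8]. As in that literature, we write envy as a comparison of two whole allocations.

### 1.3 Our Results

Section 2 puts all the fairness conditions into one form, and Section 3 specifies the input. In Section 4, we show that for normalized Lipschitz disutilities, local search approximately meets any chosen set of these conditions with nearly optimal efficiency (Theorem 1). Theorems 8–10 of [13] are special cases (Corollary 1), and swap stability is covered by the same argument. The proof compares the output directly with an arbitrary allocation under the true disutilities. It does not even need to know that an exactly fair allocation exists.

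For completeness, we also record the exact result for piecewise constant disutilities with its original proof (Theorem 2). We show that it contains the problem of deciding whether a matrix game has value at most zero (Proposition 1). Neither statement is used for Theorem 1. All proofs are in the appendix.

## 2 Preliminaries

The chore is $[0,1]$ and the set of agents is $N=\{1,\dots,n\}$. For $i,j\in N$, an integrable function $v_{i,j}:[0,1]\to\mathbb R_{\ge0}$ gives the disutility $V_{i,j}(X)=\int_X v_{i,j}$ that agent $i$ suffers when agent $j$ receives $X$. As in [13], disutilities are *normalized* throughout:
$$\sum_{j\in N}V_{i,j}([0,1])=1\qquad\text{for every }i\in N.$$

An *allocation* is a measurable map $A:[0,1]\to N$, and agent $j$ receives $A_j=A^{-1}(j)$. Thus the whole chore is assigned, as in the linear program of [13]. The disutility of agent $i$ is
$$V_i(A)=\sum_{j\in N}V_{i,j}(A_j)=\int_0^1 v_{i,A(x)}(x)\,dx\in[0,1].$$
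We write $s_+=\max\{s,0\}$ and $s_+^2=(s_+)^2$.

### 2.1 Fairness notions

If $\tau$ is a transposition of $N$, then $\tau\circ A$ is the allocation in which the two agents concerned have exchanged their pieces.

**Definition 1 (Complaint).** A *complaint* is a function of allocations of one of the forms
$$p_i(A)=V_i(A)-\tfrac1n,\qquad s_{i,\tau}(A)=V_i(A)-V_i(\tau\circ A),$$
where $i\in N$ and $\tau$ is a transposition of $N$.

**Definition 2 (Fairness).** Let $F$ be a set of complaints. An allocation $A$ is *fair for $F$* if $f(A)\le0$ for all $f\in F$. It is *$\epsilon$-fair for $F$* if $f(A)\le\epsilon$ for all $f\in F$.

The usual notions, and their $\epsilon$-versions, correspond to three choices of $F$.

- *Proportionality:* all $p_i$.
- *Swap envy-freeness:* all $s_{i,\tau}$ such that $\tau$ moves $i$.
- *Swap stability:* all $s_{i,\tau}$.

In every case $|F|=O(n^3)$.

### 2.2 Social welfare

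**Definition 3 (Efficiency).** The *efficiency* of $A$ is the total disutility $e(A)=\sum_{i\in N}V_i(A)$. An allocation is *optimal* in a class if it minimizes $e$ over that class.

As in [13, Lemmas 3–5], the efficiency of $B$ is *within $\delta$ of the optimum* of a class if $e(B)\le e(A)+\delta$ for every $A$ in the class.

## 3 Complexity Considerations

Suppose that every $v_{i,j}$ is $K$-Lipschitz. The algorithm is given $K$ and may ask for the value $V_{i,j}(I)$ of a rational interval $I$ to a prescribed accuracy $\eta$. This is the Evaluate query of [6], with finite precision.

This assumes no more than [13], whose algorithm reads rounded minima of $v_{i,j}$ on short intervals. From those minima, or from approximate point values, a Riemann sum with $O(1+K/\eta)$ terms answers our query. Our $1/\eta$ will be polynomial in $n$, $K$ and $1/\epsilon$.

The statements in [13] also involve a bound $M$ on the functions and allow time polynomial in $\log M$. We need no such hypothesis.

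## 4 Optimal Allocation

### Lipschitz Disutilities

Let all $v_{i,j}$ be $K$-Lipschitz, and fix a set $F$ of complaints and $\epsilon>0$. By rounding up, we may assume that $K$ and $1/\epsilon$ are positive integers. Put
$$d=n+|F|,\qquad m=\frac{24\,dK^2}{\epsilon^3},$$
and cut $[0,1]$ into $m$ equal intervals, called *cells*. A *grid allocation* gives each cell to a single agent. A *move* changes the owner of one cell.

**Definition 4 (Potential).** The *potential* of an allocation $B$ is
$$\Phi(B)=\epsilon^2e(B)+\sum_{f\in F}f(B)_+^2 .$$

**Algorithm 1.**

1. For all $i,j\in N$ and every cell $I$, obtain $V_{i,j}(I)$ to within $\eta=1/(12dm^3)$, as an integer multiple of $\eta$. Let $\widetilde\Phi$ denote the potential of a grid allocation computed from these numbers.
2. Give every cell to agent 1.
3. While some move lowers $\widetilde\Phi$ by at least $1/m^2$, make such a move.
4. Return the current allocation.

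When the search stops, its allocation nearly minimizes the linearization of $\Phi$. This holds against all allocations, however finely they cut the chore.

**Lemma 1.** *In this setting, let $B$ be a grid allocation from which no move lowers $\Phi$ by more than $2/m^2$. Define*
$$L(A)=\epsilon^2e(A)+2\sum_{f\in F}f(B)_+\,f(A).$$
*Then $L(B)\le L(A)+\epsilon^3$ for every allocation $A$.*

Taking $A$ to be fair bounds the efficiency of $B$. Taking $A$ to give everything to one agent, and averaging over that agent, bounds the complaints of $B$. This yields the main theorem.

**Theorem 1.** *Let $n$ agents have normalized $K$-Lipschitz disutility functions, accessed as in Section 3. For every set $F$ of complaints and every $\epsilon>0$, Algorithm 1 runs in time polynomial in $n$, $K$ and $1/\epsilon$. Its output $B$ is $\epsilon$-fair for $F$, and $e(B)\le e(A)+\epsilon$ for every allocation $A$ that is fair for $F$.*

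**Corollary 1 (Theorems 8–10 of [13]).** *Under the same assumptions, each of the following can be computed in time polynomial in $n$, $K$ and $1/\epsilon$:*

*(a) an $\frac\epsilon n$-proportional allocation with efficiency within $\epsilon$ of the proportional optimum;*

*(b) an $\frac\epsilon4$-proportional and $\epsilon$-swap envy-free allocation with efficiency within $\frac{n\epsilon}4$ of the proportional and swap envy-free optimum;*

*(c) an $\epsilon$-swap envy-free allocation with efficiency within $\frac{n\epsilon}2$ of the swap envy-free optimum, and hence of the proportional and swap envy-free optimum.*

The next example shows the difficulty that is avoided by never comparing the fair optima of two instances.

**Example 1.** *Take two agents with constant functions $v_{1,1}=v_{1,2}=\frac12$, $v_{2,1}=0$ and $v_{2,2}=1$. Giving everything to agent 1 is swap envy-free and has efficiency $\frac12$. Now lower $v_{1,2}$ by $\frac\epsilon2$, where $0<\epsilon<\frac12$. In the perturbed instance, agent 1 is free of swap envy only if $A_1$ has length at most $\frac12$. Every such allocation has true efficiency at least $1$, whereas Lemma 5 of [13] asserts the bound $\frac12+\epsilon$.*

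### Piecewise Constant Disutilities

The earlier proof of Corollary 1 uses variants of the linear program behind the following exact result.

**Theorem 2 (Theorem 7 of [13]).** *For normalized piecewise constant disutility functions with explicitly given rational breakpoints and values, an optimal proportional and swap envy-free allocation can be computed in polynomial time by linear programming.*

We do not simplify this theorem. The next proposition shows that every proof of it must supply a polynomial-time test of whether a matrix game has value at most zero. For the equivalence of matrix games and linear programs, see [1].

**Proposition 1.** *From an integer matrix $H$ one can construct, in polynomial time, a normalized instance with constant rational disutility functions that has the following property. Its proportional and swap envy-free optimum is less than $\frac{n-1}n$ if and only if $Hy\le0$ for some probability vector $y$.*

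## Appendix

Each result is recalled briefly before its proof, with the notation and assumptions of Section 4.

## Optimal Allocation

### Lipschitz Disutilities

Since $0\le V_i\le1$, every complaint satisfies $|f(A)|\le1$, and $0\le\Phi\le d$. Every complaint is also an integral,
$$f(A)=\int_0^1f_{A(x)}(x)\,dx,\qquad\text{where}\quad f_j=v_{i,j}-\tfrac1n\quad\text{or}\quad f_j=v_{i,j}-v_{i,\tau(j)}.$$
Each $v_{i,j}$ has integral at most $1$, so it is at most $1$ somewhere, and therefore $0\le v_{i,j}\le1+K\le2K$ everywhere. Hence each $f_j$ is $2K$-Lipschitz and $|f_j|\le2K$.

**Lemma 1.** *If no move from the grid allocation $B$ lowers $\Phi$ by more than $2/m^2$, then $L(B)\le L(A)+\epsilon^3$ for every allocation $A$.*

*Proof.* We have $L(A)=\int_0^1w_{A(x)}(x)\,dx$, where
$$w_j=\epsilon^2\sum_{i\in N}v_{i,j}+2\sum_{f\in F}f(B)_+\,f_j .$$
Each $w_j$ has Lipschitz constant at most $nK+4|F|K\le4dK$.

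Let $I$ be a cell with owner $b$, and let $B'$ result from moving it to another agent $j$. A complaint $f$ changes by $h_f=\int_I(f_j-f_b)$, so $|h_f|\le4K/m$. For all real $s$ and $h$,
$$(s+h)_+^2\le(s_++h)^2=s_+^2+2s_+h+h^2 .$$
Applying this with $s=f(B)$ and $h=h_f$ gives
$$-\frac2{m^2}\le\Phi(B')-\Phi(B)\le L(B')-L(B)+\sum_{f\in F}h_f^2\le\int_I(w_j-w_b)+\frac{16|F|K^2}{m^2}.$$

Thus the mean of $w_b-w_j$ on $I$ is at most $(2+16|F|K^2)/m\le16dK^2/m$. This function varies by at most $8dK/m$ on $I$, so
$$w_b(x)-w_j(x)\le\frac{24dK^2}m=\epsilon^3\qquad\text{for all }x\in I.$$
This holds for every cell and every agent $j$, trivially so for $j=b$. Take $j=A(x)$ and integrate over $[0,1]$. ∎

**Theorem 1.** *Algorithm 1 runs in time polynomial in $n$, $K$ and $1/\epsilon$. Its output $B$ is $\epsilon$-fair for $F$, and $e(B)\le e(A)+\epsilon$ whenever $A$ is fair for $F$.*

*Proof.* *Running time.* On a grid allocation, Step 1 gives each $V_i$ to within $m\eta$, and each complaint $f$ to within $2m\eta\le1$. As $|f|\le1$, it gives $f_+^2$ to within $6m\eta$. Hence
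$$|\widetilde\Phi-\Phi|\le6dm\eta=\frac1{2m^2}. \tag{1}$$
Since $0\le\Phi\le d$, there are at most $(d+1)m^2$ moves. Each is found by testing at most $nm$ candidates, using rationals with $O(\log m)$ bits. The time is therefore polynomial.

*Guarantees.* By (1) and the stopping rule, no move from $B$ lowers $\Phi$ by more than $2/m^2$. Lemma 1 gives, for every allocation $A$,
$$\epsilon^2e(B)+2\sum_{f\in F}f(B)_+^2\ \le\ \epsilon^2e(A)+2\sum_{f\in F}f(B)_+\,f(A)+\epsilon^3. \tag{2}$$
If $A$ is fair for $F$, the sum on the right is at most zero, so $e(B)\le e(A)+\epsilon$.

Now average (2) over the $n$ allocations $A$ that give the whole chore to one agent. A transposition permutes these allocations, so by normalization both $V_i(A)$ and $V_i(\tau\circ A)$ have average $1/n$. Thus every complaint has average $0$, and $e(A)$ has average $1$. We obtain
$$2\sum_{f\in F}f(B)_+^2\le\epsilon^2+\epsilon^3\le2\epsilon^2,$$
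so $f(B)\le\epsilon$ for all $f\in F$. ∎

**Corollary 1.** *The allocations in (a), (b) and (c) can be computed in time polynomial in $n$, $K$ and $1/\epsilon$.*

*Proof.* Apply Theorem 1. For (a), use the proportionality complaints and accuracy $\epsilon/n$. For (b), use the proportionality and swap envy-freeness complaints and accuracy $\epsilon/4$. For (c), use the swap envy-freeness complaints and accuracy $\epsilon/2$. ∎

This completes the proof of the approximation theorem.

### Piecewise Constant Disutilities

**Theorem 2.** *For rational piecewise constant disutilities, an optimal proportional and swap envy-free allocation can be computed in polynomial time.*

*Proof (following [7,13]).* Let $I_1,\dots,I_r$ be the intervals between consecutive breakpoints, and let $x_{j,k}$ be the fraction of $I_k$ that agent $j$ receives. Then $V_{i,l}(A_j)=\sum_kx_{j,k}V_{i,l}(I_k)$. So $e$ and all complaints are affine functions of $x$, with rational coefficients of polynomial size. The arrays that come from allocations are exactly those with $x\ge0$ and $\sum_jx_{j,k}=1$ for all $k$.

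Minimizing $e$ subject to the relevant complaints being nonpositive is thus a bounded linear program. It is feasible because $x\equiv1/n$ makes every complaint zero. A feasible, bounded linear program with rational data can be solved exactly in time polynomial in its encoding length [11]. Cut each $I_k$ in the resulting proportions. ∎

**Proposition 1.** *Deciding whether $Hy\le0$ for some probability vector $y$ reduces to deciding whether the proportional and swap envy-free optimum of a constant instance is less than $\frac{n-1}n$.*

*Proof.* Append a row of $-1$'s to $H$, which does not change the question. Let the agents be the set $C$ of columns, the set $R$ of rows, and one further agent $z$. For $i\in R$, put $G_{i,j}=H_{i,j}$ if $j\in C$ and $G_{i,j}=\max_{c\in C}H_{i,c}$ if $j\in R$. Choose $G_{i,z}$ so that row $i$ of $G$ sums to zero. With $t=1/(n\max_{i,j}|G_{i,j}|)$, define
$$v_{i,j}=\tfrac1n+tG_{i,j}\ \ (i\in R),\qquad v_{i,j}=\tfrac1n\ \ (i\in C),\qquad v_{z,z}=1,\qquad v_{z,j}=0\ \ (j\ne z).$$
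These functions are nonnegative and normalized. If $x_j$ is the length of $A_j$, then
$$e(A)=\tfrac{n-1}n+x_z+t\sum_{i\in R}(Gx)_i,$$
and swap envy-freeness says that $(v_{i,i}-v_{i,j})(x_i-x_j)\le0$ for all $i,j$.

Suppose that $Hy\le0$ for a probability vector $y$. Take $x=y$ on $C$ and $x=0$ elsewhere. Then $Gx=Hy$, so the allocation is proportional, and the appended row gives $e(A)<\frac{n-1}n$. Agents in $C$ are indifferent to swaps. Every other agent $i$ has $x_i=0$, and $v_{i,i}\ge v_{i,j}$ whenever $x_j>0$. So the allocation is swap envy-free.

Conversely, let $A$ be proportional and swap envy-free with $e(A)<\frac{n-1}n$. Then $Gx\le0$ and $Gx\ne0$. Since $z$ has no swap envy, the vector $x'=x-x_z\mathbf 1$ is nonnegative. It has $x'_z=0$ and $Gx'=Gx$, so it is nonzero. Move all its mass on $R$ to any one element of $C$. The resulting vector $y$ on $C$ is nonnegative and nonzero, and $Hy\le Gx'\le0$. Rescale it to have sum $1$. ∎

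## Discussion

For normalized Lipschitz disutilities, approximate fairness and near-optimality are two readings of inequality (2). The intermediate instance, the transfer lemmas and the linear programming solver can therefore all be dropped from the proof.

We have simplified the argument and make no claim to a faster algorithm. For proportionality together with swap envy-freeness, we use $O(n^2K^2/\epsilon^3)$ cells, each assigned whole, while [13] uses $O(K/\epsilon)$ intervals and splits them among the agents. The statements in [13] require only polynomial time, so they follow in full. It would be interesting to know whether an equally short argument works with a number of cells close to linear in $1/\epsilon$.
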